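# Elementary Proofs of Generic Posterior Consistency, up to Relabeling, for Change Points in TOPIC-PYP

Claude

*Autonomous unpublished manuscript*

**Abstract**

TOPIC-PYP (Wang et al., 2025) is a Bayesian topic model in which each topic has its own change points. Its main theorem asserts that the posterior recovers these change points almost surely as the number and length of the documents grow. The published argument appeals to the thermodynamic formalism. We give an elementary proof based on counting dimensions. The statement needs two corrections, and we show that it is false without either one: change points are recovered only up to relabeling of the segments, and a null set of topic matrices must be excluded. With these corrections we prove the theorem for every vocabulary of at least four words, with no relation imposed between the number and length of the documents. For two or three words we prove it along any prescribed monotone growth sequence. When the vocabulary is large relative to the numbers of topics and segments, it holds at every topic matrix with no vanishing minor. The same tools prove the accompanying contraction theorem for the topic polytope in full, under its original assumptions.

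**Keywords:** Change Point Detection, Model Selection, Pitman-Yor Process, Posterior Consistency, Topic Models

## 1. Introduction

The meaning of a topic in a stream of documents can shift abruptly, and different topics need not shift together. TOPIC-PYP describes this by cutting the time axis into segments separately for each topic and drawing a word distribution for each segment from a Pitman-Yor process (PYP). Wang et al. (2025) state two guarantees for the model. Their Theorem 1, our main subject, says that the posterior probability of the true array of change points tends to one. Their Theorem 2 gives a contraction rate for the convex hull of the topics. Both are derived from general posterior convergence theorems, due respectively to McGoff et al. (2022) and Nguyen (2015).

The difficulty in the first theorem is to exclude spurious change points. A model with an extra change point reproduces the true law exactly if it uses the same word distribution on both sides. Identifiability alone therefore cannot reject it. One has to show that the prior gives too little mass to such coincidences.

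In this work we compare the prior masses directly. Suppose there are $K$ topics, $S$ true segments, a vocabulary of size $V$, and $n$ observed words. Word co-occurrences locate the linear span of the topics at each time to within about $n^{-1/2}$. For topics in general position, a wrong segmentation needs at least $S+1$ segments to fit these spans, and so has prior mass at most about $n^{-(S+1)(V-K)/2}$. The true segmentation fits the data on a set of prior mass at least of order $n^{-S(V-1)/2}$. For large $V$ the second quantity dominates, which gives a three-step proof. A second short argument, using a maximal inequality, removes the requirement that $V$ be large, at the price of an unspecified null set.

We do not prove the first theorem as printed, because it is false. It fails under label switching, and it also fails at some identifiable parameters with distinct, strictly positive topics (Proposition 3). Our Theorem 1 is the statement up to relabeling and outside a null set. For $V\ge4$ nothing else is weakened. For $V\in\{2,3\}$ the limit is taken along a prescribed monotone sequence. The second theorem needs neither correction.

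Section 2 reviews earlier work. Section 3 describes the model and states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1 Posterior consistency for model selection

McGoff et al. (2022) prove that the posterior for a family of Gibbs measures concentrates near the identifiability class of the truth. Wang et al. (2025, Appendix A.5) invoke this result, and we know of no other argument for their change point theorem. An identifiability class appears in that appendix, although not in the statement of their theorem.

Our general strategy is classical. That excess dimensions cost prior mass underlies Schwarz (1978) and Ghosal et al. (2008). Combining tests with a lower bound on prior mass goes back to Schwartz (1965). The closest form is that of Kleijn (2021), who bounds a testing error under the prior and then transfers the bound to a fixed parameter by remote contiguity. Lemma 5 is an elementary instance of this transfer.

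Our almost-everywhere argument follows the idea of Doob (1949), which Nobile (1994) and Miller (2022) applied to the number of components of a mixture. We make it quantitative in order to let two sample sizes grow freely.

### 2.2 Moments and geometry of topic models

The low rank of word co-occurrence matrices is the basis of spectral topic estimation (Anandkumar et al., 2012), and Cheng et al. (2014) use it to select the number of topics. Nguyen (2015) proves contraction of the topic polytope through entropy bounds and convex geometry. Chakraborty et al. (2024) study several polytopes that share topics along a tree.

Higher moments can be handled by the Dirichlet mean identity of Cifarelli and Regazzini (1990). Do et al. (2025) derive inverse bounds and contraction rates from the corresponding moment formulas. Nguyen and Ho (2026) obtain sharp inverse bounds using interpolating polynomials. Lemma 6 is a simple result of this kind, for which we claim no novelty. The last geometric step in the proof of Theorem 2 is Lemma 1(b) of Nguyen (2015). We prove both here, and no result of this section is used as a black box.

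## 3. Methodology

### 3.1 Model description

Fix the number of topics $K$, the number of time points $T$, and the vocabulary size $V\ge2$. A change point array is a binary matrix $\mathcal I=(i_{k,t})$ with $i_{k,1}=0$. Row $k$ cuts $\{1,\dots,T\}$ into intervals, called segments, with a new one beginning wherever $i_{k,t}=1$. Segments of different rows are counted separately, and $S(\mathcal I)$ is their total number.

Each segment $\sigma$ carries a probability vector $\phi_\sigma\in\mathbb R^V$. These vectors are the columns of a $V\times S(\mathcal I)$ matrix $\Phi$. We write $\Phi_t$ for the $V\times K$ submatrix of the segments containing $t$.

Each document at time $t$ independently draws $\theta_{t,d}\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. Each word $w_{t,d,j}$ then draws a topic indicator from $\theta_{t,d}$ and a value from the indicated column of $\Phi_t$. Given $\theta_{t,d}$, the words are thus independent with law $\Phi_t\theta_{t,d}$. All words are defined on one probability space. The corpus $\mathcal W_{D,N}$ consists of the first $N$ words of the first $D$ documents at each time, and $n=TDN$.

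Under the prior, the rows of $\mathcal I$ are independent Beta-Bernoulli sequences with a common law, so every array has positive mass. Independently, base measures $h_1,\dots,h_K$ are drawn independently from $\mathrm{Dir}(\gamma,\dots,\gamma)$. Given $\mathcal I$ and the base measures, the columns of $\Phi$ are independent, and those of row $k$ have law $\mathrm{PYP}(a,b,h_k)$. Here $0\le a<1$ and $b>-a$.

We write $\mathbb P,\mathbb E$ for the joint law of all variables and its expectation, and $\Pi(\cdot\mid\mathcal W_{D,N})$ for the posterior. For a set $A$ of parameters and an event $\mathcal E$ determined by the corpus,

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,\Pi(A\mid\mathcal W_{D,N})\big]=\mathbb P(\mathcal E\cap A). \tag{1}
$$

The true parameter is $(\mathcal I^*,\Phi^*)$, with law $P_*$, expectation $E_*$, and $S=S(\mathcal I^*)$ segments.

### 3.2 The Pitman-Yor process

We use the standard representation of the PYP (Ferguson, 1973, for $a=0$; Pitman and Yor, 1997, Propositions 6 and 14, for $a>0$). Let $h$ be a probability vector with positive entries, and take independent variables $X_1,\dots,X_V$ as follows.

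- If $a=0$, let $X_v\sim\mathrm{Gamma}(bh_v,1)$ and put $\beta=0$.
- If $a>0$, let $X_v$ have the law of $h_v^{1/a}Z$, where $Ee^{-sZ}=e^{-s^a}$, and put $\beta=b$.

With $|X|=\sum_vX_v$, the law $\mathrm{PYP}(a,b,h)$ is that of $X/|X|$ after weighting by $|X|^{-\beta}/E|X|^{-\beta}$. We need two consequences.

**(P1)** Each $\log X_v$ has a positive continuous density, bounded uniformly in $h$.

**(P2)** The ratio $E(\sum_{v\in J}X_v)^{-\beta}/E|X|^{-\beta}$ is bounded uniformly over $h$ and sets $J$ with $h(J)\ge1/V$.

For $a=0$, the density in (P1) is $\exp(sy-e^y)/\Gamma(s)$ with $0<s\le b$, and (P2) is trivial. For $a>0$, the variable $\log X_v$ is a translate in law of $\log Z$. The stable density $g$ is positive and continuous on $(0,\infty)$ with $xg(x)$ bounded, and $EZ^{-b}<\infty$ (Zolotarev, 1986, Chapter 2). This gives (P1), and the ratio in (P2) equals $h(J)^{-b/a}$.

### 3.3 Posterior consistency

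Let $[\mathcal I^*]$ be the set of arrays whose segments form the same multiset of intervals as those of $\mathcal I^*$. These arrays differ only in which topic label each segment bears. If the same vectors are attached to the same intervals, they all give the same law to the words.

When all rows of $\mathcal I^*$ agree, $[\mathcal I^*]=\{\mathcal I^*\}$. This is the case in the synthetic experiments of Wang et al. (2025).

**Theorem 1** *Fix $K$, $T$, $V$, the hyperparameters and $\mathcal I^*$, and put $q_{D,N}=\Pi(\mathcal I\notin[\mathcal I^*]\mid\mathcal W_{D,N})$.*

*(a) If $V\ge K(S+1)+4$, then for every $\Phi^*$ whose square submatrices are all nonsingular,*

$$
\lim_{D\to\infty}\ \sup_{N\ge2}\ q_{D,N}=0\qquad P_*\text{-a.s.}
$$

*(b) If $V\ge4$, then for Lebesgue-almost every $\Phi^*$,*

$$
\lim_{D\to\infty}\ \sup_{N\ge2K}\ q_{D,N}=0\qquad P_*\text{-a.s.}
$$

*If $V\in\{2,3\}$ and nondecreasing sequences $D_j,N_j\to\infty$ are prescribed, then for Lebesgue-almost every $\Phi^*$ we have $q_{D_j,N_j}\to0$, $P_*$-a.s.*

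Part (a) is proved in Appendix A.2 and part (b), independently, in Appendix A.4. Lebesgue measure is taken on the product of $S$ simplices. The prior has a density, so in both parts a matrix drawn from it is covered with probability one. The size condition in (a) holds in all the synthetic experiments of Wang et al. (2025), and for the fitted segmentations of both of their real datasets.

For the second theorem, the change points are held at $\mathcal I^*$, as in its original setting, and $\Phi$ has a prior $\mathbf\Psi$. Let $G$ and $G^*$ be the convex hulls of the columns of $\Phi$ and $\Phi^*$. The minimum-matching distance $d_{\mathcal M}(G^*,G)$ is the largest distance from a vertex of either polytope to the nearest vertex of the other. We use the following parts of assumptions (A1)-(A3) of Wang et al. (2025).

**(A1)** $G^*$ is not a single point. There is $\omega>0$ such that, for every $G$ in the support of $\mathbf\Psi$, each vertex has a supporting hyperplane making an angle at least $\omega$ with all adjacent edges.

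**(A2)** $\Phi^*$ has positive entries.

**(A3)** For some $c>0$ and all small $\epsilon$, $\mathbf\Psi(\max_\sigma\|\phi_\sigma-\phi^*_\sigma\|\le\epsilon)\ge c\,\epsilon^{VS}$.

**Theorem 2** *Assume (A1)-(A3), and let $p=\min(S-1,V)$ and*

$$
\delta=\Big\{\frac{\log(TD)}{TD}+\frac{\log N}{N}+\frac{\log N}{TD}\Big\}^{1/(2p)}.
$$

*For some constant $C$, as $D,N\to\infty$,*

$$
\mathbf\Psi\big(d_{\mathcal M}(G^*,G)\ge C\delta\mid\mathcal W_{D,N}\big)\to0\qquad P_*\text{-a.s.}
$$

*The same holds with $(\log n/D)^{1/4}$ in place of $\delta$, and with $(\log n/D)^{1/2}$ if each $\Phi_t^*$ has distinct columns.*

The proof is in Appendix A.5. The original restriction $\log(TD)\le N$ is not needed.

## 4. Counterexamples

Neither of the two corrections in Theorem 1 can be dropped.

**Proposition 3**

*(i) If the rows of $\mathcal I^*$ are not all equal, then $\Pi(\mathcal I=\mathcal I^*\mid\mathcal W_{D,N})\le1/2$ for every corpus.*

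*(ii) Let $K=T=2$, $\alpha=1$ and $V\ge4$, and let both topics change at $t=2$. Let $x,y$ be positive probability vectors such that the matrix $(x,y)$ has no vanishing $2\times2$ minor. If the columns of $\Phi^*$ are four distinct points of the line segment $[x,y]$, then*

$$
\lim_{D\to\infty}\ \limsup_{N\to\infty}\ E_*\,\Pi(\mathcal I=\mathcal I^*\mid\mathcal W_{D,N})=0 .
$$

The proof is in Appendix A.6. Part (i) is the familiar label switching phenomenon.

In part (ii), $[\mathcal I^*]=\{\mathcal I^*\}$, and Lemma 6 shows that the law of the words determines $\mathcal I^*$. Even so, the posterior rejects $\mathcal I^*$ when the documents are very long, because placing four vectors near one line costs too much prior mass. By bounded convergence, this rules out almost sure consistency as $D,N\to\infty$. Identifiability and positivity therefore cannot replace a genericity condition.

## 5. Conclusion and Discussion

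Outside a null set of topic matrices, and up to relabeling, consistency of the change points in TOPIC-PYP follows from elementary estimates of prior mass. The Pitman-Yor process enters only through Lemma 4 and the conditional independence of the columns.

Two questions remain open here. For $V<K(S+1)+4$ we have not identified the exceptional null set. For $V\in\{2,3\}$ we have not shown that convergence holds along all growth sequences simultaneously.

## Appendix A. Technical Materials

Norms are Euclidean or operator norms unless marked otherwise. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the model, on the true parameter, and on a number $\kappa$ when one is present. They do not depend on $D$, $N$, the base measures, or the candidate parameter $(\mathcal I,\Phi)$.

We use Hoeffding's (1963) inequality: an average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

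### A.1 Prior mass and change of measure

**Lemma 4**

*(i) Given $\mathcal I$, the prior of $\Phi$ has a Lebesgue density that is bounded away from zero on compact sets of matrices with positive entries.*

*(ii) Let $A$ be a $V\times r$ matrix, $r\le V$, with entries in $[0,1]$ and all $r\times r$ minors at least $\kappa>0$ in absolute value. If $\phi\sim\mathrm{PYP}(a,b,h)$, then*

$$
P\{\mathrm{dist}(\phi,\operatorname{span}A)\le\epsilon\}\le C\epsilon^{V-r},
$$

*uniformly in $h$ and $A$.*

**Proof** (i) If $g_v$ is the density of $X_v$, the density of one column given $h$ is proportional to $\int_0^\infty s^{V-1-\beta}\prod_vg_v(s\phi_v)\,ds$. Multiply over the columns and integrate over the base measures. The result is an integral of positive continuous functions of $\Phi$. It is therefore positive and, by Fatou's lemma, lower semicontinuous.

(ii) We may assume that $\epsilon$ is small. On the event in question, every set $J$ of $r$ rows satisfies

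$$
\phi=AA_J^{-1}\phi_J+O(\epsilon). \tag{A.1}
$$

The entries of $\phi$ sum to one, so $\max_{v\in J}\phi_v\ge c$ for every such $J$. Hence at most $r-1$ entries are below $c$. Fix $v_0$ with $h_{v_0}\ge1/V$, and choose $J$ to contain $v_0$ and the indices of all these small entries.

For $v\notin J$ we have $X_v\ge c|X|$, so (A.1) gives $(AA_J^{-1}X_J)_v=X_v(1+O(\epsilon))$. Thus each of the $V-r$ variables $\log X_v$, $v\notin J$, lies in an interval of length $O(\epsilon)$ determined by $X_J$. Also $c|X|\le\sum_{v\in J}X_v\le|X|$, so the weight $|X|^{-\beta}$ is at most $C(\sum_{v\in J}X_v)^{-\beta}$.

Condition on $X_J$, and apply (P1) and then (P2). Each of the finitely many possible sets $J$ contributes $O(\epsilon^{V-r})$. ∎

The next lemma holds for any prior.

**Lemma 5** *Let $\Phi^*$ have positive entries, and let $\pi_n$ be the prior mass of*

$$
\{\mathcal I=\mathcal I^*,\ \max_\sigma\|\phi_\sigma-\phi_\sigma^*\|\le n^{-1/2}\}.
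$$

*For large $n$, every function $0\le f\le1$ of the corpus satisfies $\pi_n(E_*f)^2\le C\,\mathbb Ef$.*

**Proof** Take $(\mathcal I^*,\Phi)$ in this set. The topic indicators have the same law under it as under $P_*$, and given them the $n$ words are independent. For a word from segment $\sigma$, the likelihood ratio of $\Phi^*$ to $\Phi$ has, under $\Phi$, second moment

$$
1+\sum_v\frac{(\phi^*_{\sigma,v}-\phi_{\sigma,v})^2}{\phi_{\sigma,v}}\le1+\frac Cn .
$$

The Cauchy-Schwarz inequality gives $(E_*f)^2\le(1+C/n)^nE_{\mathcal I^*,\Phi}f^2\le e^CE_{\mathcal I^*,\Phi}f$. Integrate over the set with respect to the prior. ∎

### A.2 The proof of Theorem 1(a)

The hypotheses imply that $\Phi^*$ has positive entries and linearly independent columns. Let $N\ge2$ and $\epsilon=n^{-1/2}\log n$.

**Step 1: Estimate the spans.** With $e_v$ the $v$th unit vector, define

$$
\widehat\Sigma_t=\frac1{D(N-1)}\sum_{d=1}^D\sum_{j=2}^N e_{w_{t,d,j}}e_{w_{t,d,1}}^\top,
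\qquad
B_t=\frac1D\sum_{d=1}^D\theta_{t,d}\,e_{w_{t,d,1}}^\top .
$$

Condition on the topic proportions and the first word of each document. Then $\widehat\Sigma_t$ is an average of $D(N-1)$ independent terms and has mean $\Phi_tB_t$. By Hoeffding's inequality, under every parameter the event

$$
\mathcal C=\{\|\widehat\Sigma_t-\Phi_tB_t\|\le\epsilon\text{ for all }t\}
$$

fails with probability at most $Ce^{-c\log^2n}$.

The matrix $B_t$ does not depend on $N$. Under $P_*$ it converges almost surely to $E[\theta\theta^\top]\Phi_t^{*\top}$, which has rank $K$. So there is a constant $L$ such that, almost surely for all large $D$, every $B_t$ has a right inverse of norm at most $L$.

Let $\mathcal E$ be the event that for every $t$ there is a $V\times K$ matrix $Q_t$ with

$$
\|Q_t\|\le L,\qquad\|\widehat\Sigma_tQ_t-\Phi_t^*\|\le L\epsilon .
$$

This event is determined by the corpus. Under $P_*$ it holds whenever $\mathcal C$ holds and the right inverses exist. By the Borel-Cantelli lemma over pairs $(D,N)$, $P_*$-almost surely $\mathcal E$ holds for all large $D$ and all $N\ge2$.

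**Step 2: A wrong array needs an extra segment.** Consider any parameter $(\mathcal I,\Phi)$, and suppose that $\mathcal C\cap\mathcal E$ holds and $n$ is large. Then

$$
\Phi_t^*=\Phi_tR_t+O(\epsilon),\qquad R_t=B_tQ_t=O(1). \tag{A.2}
$$

Since $\Phi_t^*$ has independent columns and $\Phi_t$ is bounded, $\|R_tz\|\ge c\|z\|$ for all $z$. Thus $R_t^{-1}=O(1)$ and $\Phi_t=\Phi_t^*R_t^{-1}+O(\epsilon)$. In particular,

$$
\mathrm{dist}(\phi_\sigma,\operatorname{span}\Phi_t^*)=O(\epsilon)\qquad\text{whenever }t\in\sigma. \tag{A.3}
$$

Taking from (A.2) one relation for each column of $\Phi^*$ gives $\Phi^*=\Phi R+O(\epsilon)$ for a bounded $S(\mathcal I)\times S$ matrix $R$. Again $\|Rz\|\ge c\|z\|$, so $S(\mathcal I)\ge S$.

Suppose that $S(\mathcal I)=S$. Then $U=R^{-1}$ is bounded, $|\det U|\ge c$, and $\Phi=\Phi^*U+O(\epsilon)$. By (A.3) and the independence of the true columns, $U_{\tau\sigma}=O(\epsilon)$ unless the true segment $\tau$ contains every $t\in\sigma$.

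Some term in the expansion of $\det U$ is bounded away from zero. It gives a bijection $\sigma\mapsto\tau(\sigma)$ with $\sigma\subseteq\tau(\sigma)$ as intervals. The segments of each array have total length $KT$, so all these inclusions are equalities, and $\mathcal I\in[\mathcal I^*]$.

**Step 3: Compare prior masses.** By Step 2, on $\mathcal C\cap\mathcal E$ an array outside $[\mathcal I^*]$ has at least $S+1$ segments, all satisfying (A.3). Their vectors are independent given $\mathcal I$ and the base measures. Lemma 4(ii) with $r=K$ and identity (1) give

$$
\mathbb E[\mathbf 1_{\mathcal E}\,q_{D,N}]\le C\epsilon^{(S+1)(V-K)},
$$

where the probability that $\mathcal C$ fails has been absorbed. Lemma 4(i) gives $\pi_n\ge cn^{-S(V-1)/2}$. Moreover,

$$
(S+1)(V-K)-S(V-1)=V-K(S+1)+S\ge5 .
$$

Lemma 5 now yields $E_*[\mathbf 1_{\mathcal E}\,q_{D,N}]\le Cn^{-5/4}(\log n)^C$ for large $n$. As $n=TDN$, this is summable over all pairs $(D,N)$. Hence $\sum_{D,N}\mathbf 1_{\mathcal E}\,q_{D,N}<\infty$, $P_*$-almost surely, and Step 1 removes the indicator. ∎

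### A.3 Recovering topics from moments

Let $\mu(\mathcal I,\Phi)$ list, for each $t$, the law of the first $2K$ words of a document at time $t$. Let $\widehat\mu_D$ be its empirical version. Under every parameter, Hoeffding's inequality gives

$$
P\{\|\widehat\mu_D-\mu(\mathcal I,\Phi)\|_\infty>\epsilon\}\le Ce^{-2D\epsilon^2}. \tag{A.4}
$$

**Lemma 6** *Suppose that any two columns of $\Phi'$ are equal or at distance at least $\kappa$, and that $\|\mu(\mathcal I,\Phi)-\mu(\mathcal I',\Phi')\|_\infty\le\epsilon$. For each $t$, the columns of $\Phi_t$ can be matched bijectively with those of $\Phi'_t$ at distances $O(\sqrt\epsilon)$. If $\Phi'_t$ has distinct columns, the distances are $O(\epsilon)$.*

**Proof** We may assume that $\epsilon$ is small. Let $\psi_1,\dots,\psi_K$ be the columns of $\Phi_t$. Write $\theta_k=\xi_k/\xi$, where the $\xi_k$ are independent $\mathrm{Gamma}(\alpha,1)$ variables. Their sum $\xi$ is independent of $\theta$. For small $z\in\mathbb R^V$, computing $\log E\exp\langle z,\sum_k\xi_k\psi_k\rangle$ in two ways gives

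$$
\alpha\sum_{r\ge1}\frac1r\sum_k\langle z,\psi_k\rangle^r
=\log\sum_{r\ge0}\frac{E\xi^r}{r!}\,E\langle z,\Phi_t\theta\rangle^r .
$$

For $r\le2K$, the coefficients of $E\langle z,\Phi_t\theta\rangle^r$ are linear in $\mu$. Comparing coefficients shows that $\sum_kf(\psi_k)$ is a fixed polynomial in $\mu$ for each monomial $f$ of degree at most $2K$. Consequently, for polynomials $f$ of degree at most $2K$ with bounded coefficients,

$$
\sum_kf(\psi_k)=\sum_kf(\psi'_k)+O(\epsilon), \tag{A.5}
$$

where the $\psi'_k$ are the columns of $\Phi'_t$.

Let $y_1,\dots,y_m$ be the distinct values among the $\psi'_k$. Apply (A.5) to $\prod_j\|y-y_j\|^2$. Every point is at distance at least $\kappa/2$ from all but at most one $y_j$. So each $\psi_k$ lies within $O(\sqrt\epsilon)$ of some $y_j$.

Next put $f_j(y)=\prod_{i\ne j}\|y-y_i\|^2/\|y_j-y_i\|^2$. Then $f_j(\psi_k)$ is $1+O(\sqrt\epsilon)$ if $\psi_k$ is near $y_j$, and $O(\epsilon)$ otherwise. By (A.5), the number of $\psi_k$ near $y_j$ equals the multiplicity of $y_j$, since both are integers. This gives the matching.

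If $m=K$, apply (A.5) to the coordinates of $(y-y_j)f_j(y)$, which vanish at every $y_i$. For the column $\psi_k$ matched with $y_j$, this gives $(\psi_k-y_j)(1+O(\sqrt\epsilon))=O(\epsilon)$. ∎

### A.4 The proof of Theorem 1(b)

Fix $\kappa>0$. Let $\mathcal R_\kappa$ be the set of topic matrices for $\mathcal I^*$ whose entries and pairwise column distances are all at least $\kappa$. Put $\epsilon_D=(\log D/D)^{1/2}$ and

$$
\mathcal F_D=\{\|\widehat\mu_D-\mu(\mathcal I^*,\Phi')\|_\infty\le\epsilon_D\text{ for some }\Phi'\in\mathcal R_\kappa\}.
$$

Let $\mathcal F$ be the event that $\mathcal F_D$ holds for all large $D$. By (A.4) and the Borel-Cantelli lemma, $P_*(\mathcal F)=1$ whenever $\Phi^*\in\mathcal R_\kappa$.

**Step 1: A wrong array needs two nearly equal columns.** Work under $\mathbb P$ with $D$ large. Outside an event of probability $O(D^{-2})$, on $\mathcal F_D$ we have $\|\mu(\mathcal I,\Phi)-\mu(\mathcal I^*,\Phi')\|_\infty\le2\epsilon_D$ for some $\Phi'\in\mathcal R_\kappa$.

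By Lemma 6, each $\phi_\sigma$ is then within $O(\epsilon_D)$ of a column $\phi'_{\tau(\sigma)}$, which is unique by separation. At each time $t$, the map $\sigma\mapsto\tau(\sigma)$ is a bijection between the segments of $\mathcal I$ and of $\mathcal I^*$ that contain $t$. So the segments mapped to a given $\tau$ partition it.

If $\mathcal I\notin[\mathcal I^*]$, two segments $\sigma\ne\sigma'$ must therefore have the same image. Then $\|\phi_\sigma-\phi_{\sigma'}\|=O(\epsilon_D)$, and the entries of $\phi_{\sigma'}$ are at least $\kappa/2$. For each of the finitely many choices of $(\mathcal I,\sigma,\sigma')$, condition on the base measures and $\phi_{\sigma'}$, and apply Lemma 4(ii) with $r=1$. By (1), for all $N\ge2K$,

$$
\mathbb E[\mathbf 1_{\mathcal F_D}\,q_{D,N}]\le\rho_D:=C(D^{-2}+\epsilon_D^{V-1}).
$$

**Step 2: Apply the maximal inequality.** Under $\mathbb P$, posterior probabilities form a martingale along any increasing sequence of corpora. This remains true after multiplication by the indicator of an event determined by the first corpus. A nonnegative martingale with mean at most $\rho$ ever exceeds $s>0$ with probability at most $\rho/s$. Hence

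$$
\mathbb P\Big(\mathcal F_D,\ \sup_{N\ge2K}q_{D,N}>s\Big)\le\rho_D/s .
$$

If $V\ge4$, then $\sum_D\rho_D<\infty$. By the Borel-Cantelli lemma, the asserted convergence holds $\mathbb P$-almost surely on $\mathcal F$.

If $V\in\{2,3\}$, apply the same inequality along the prescribed sequence. With Fatou's lemma it gives

$$
\mathbb P\Big(\mathcal F,\ \limsup_jq_{D_j,N_j}>s\Big)
\le\liminf_j\mathbb P\Big(\mathcal F_{D_j},\ \sup_{i\ge j}q_{D_i,N_i}>s\Big)
\le\lim_j\rho_{D_j}/s=0 .
$$

**Step 3: Fix the parameter.** In either case, the event that $\mathcal F$ holds and convergence fails depends only on the words, and it is $\mathbb P$-null. By Fubini's theorem and Lemma 4(i), it is $P_*$-null for Lebesgue-almost every $\Phi^*$. This proves the claim for almost every $\Phi^*\in\mathcal R_\kappa$. The sets $\mathcal R_{1/m}$, $m\ge1$, cover all topic matrices except a null set. ∎

### A.5 The proof of Theorem 2

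Here $\mathbb P$ is formed with the prior $\mathbf\Psi$. Let $N\ge2K$, $\mu^*=\mu(\mathcal I^*,\Phi^*)$ and $\epsilon^2=(2+VS/4)\log n/D$. Put

$$
\mathcal E'=\{\|\widehat\mu_D-\mu^*\|_\infty\le\epsilon\},\qquad
A=\{\Phi:\|\mu(\mathcal I^*,\Phi)-\mu^*\|_\infty>2\epsilon\}.
$$

By (A.4), both $1-P_*(\mathcal E')$ and $\mathbb P(\mathcal E'\cap A)$ are $O(n^{-4-VS/2})$. By (A3), $\pi_n\ge cn^{-VS/2}$. Identity (1) and Lemma 5 therefore give $E_*\mathbf\Psi(A\mid\mathcal W_{D,N})=O(n^{-2})$. This is summable over $(D,N)$, so the posterior mass of $A$ tends to zero almost surely.

Let $\Phi\notin A$ be in the support of $\mathbf\Psi$. By Lemma 6, every column of either $\Phi$ or $\Phi^*$ is within $\rho=C\sqrt\epsilon$ of a column of the other. If each $\Phi_t^*$ has distinct columns, we can take $\rho=C\epsilon$. By convexity, every point of either polytope is within $\rho$ of the other polytope.

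Let $y$ be a vertex of $G$, and let $u$ be the outer unit normal of the hyperplane in (A1). The edges at $y$ generate a cone containing $G-y$, so

$$
\langle u,y-z\rangle\ge\|y-z\|\sin\omega\qquad\text{for all }z\in G.
$$

Choose a vertex $x$ of $G^*$ maximizing $\langle u,\cdot\rangle$, and a point $z\in G$ within $\rho$ of $x$. Then $\langle u,z\rangle\ge\langle u,x\rangle-\rho\ge\langle u,y\rangle-2\rho$, and hence $\|y-x\|\le(1+2/\sin\omega)\rho$. By (A3), $G^*$ is also in the support, so the two polytopes can be exchanged. Thus $d_{\mathcal M}(G^*,G)\le C\rho$, which proves the last two rates.

Finally, $\delta\ge\{\log n/(TD)\}^{1/(2p)}$ and $d_{\mathcal M}\le\sqrt2$. If $p\ge2$, the rate $\delta$ follows from the rate with exponent $1/4$, since $\min(1,s^{1/4})\le s^{1/(2p)}$ for all $s>0$. If $p=1$, then $S=2$, the two true columns are distinct by (A1), and the rate with exponent $1/2$ applies. ∎

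### A.6 The proof of Proposition 3

(i) Permuting the topics preserves both the prior and the law of the words. So $\mathcal I^*$ has the same posterior mass as the different array obtained by exchanging two unequal rows.

(ii) Step 1 of Appendix A.2 and the derivation of (A.3) use only that each $\Phi_t^*$ has rank $K$. They apply here, with $\operatorname{span}\Phi_t^*=\operatorname{span}(x,y)$. Take $\mathcal E$ and $\epsilon=n^{-1/2}\log n$ as there, and put $f=\mathbf 1_{\mathcal E}\,\Pi(\mathcal I=\mathcal I^*\mid\mathcal W_{D,N})$. Since $\mathcal I^*$ has four segments, (A.3), Lemma 4(ii) and (1) give $\mathbb Ef\le C\epsilon^{4(V-2)}$.

Let $P_0$ be the law with no change points and with topics $x,y$. Lemmas 4(i) and 5, applied at this parameter, give

$$
(E_0f)^2\le Cn^{V-1}\epsilon^{4(V-2)}=Cn^{3-V}(\log n)^{4(V-2)}\to0 .
$$

Since $\alpha=1$, the word distribution of a document is uniform on $[x,y]$ under $P_0$. Under $P_*$ it is uniform on a subsegment of positive length. Hence $E_*f\le C^DE_0f$, which tends to zero as $N\to\infty$ for each fixed $D$.

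It remains to bound $\limsup_NP_*(\mathcal E^c)$. This is at most the probability that some $B_t$ has no right inverse of norm at most $L$, which tends to zero as $D\to\infty$. ∎

## References

A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. In *Advances in Neural Information Processing Systems 25*, 2012.

S. Chakraborty, R. Lei, and X. Nguyen. Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327, 2024.

D. Cheng, X. He, and Y. Liu. Model selection for topic models via spectral decomposition. arXiv:1410.6466, 2014.

D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. *The Annals of Statistics*, 18(1):429–442, 1990.

D. Do, S. Chakraborty, J. Terhorst, and X. Nguyen. Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441, 2025.

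J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1(2):209–230, 1973.

S. Ghosal, J. Lember, and A. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2:63–89, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

B. J. K. Kleijn. Frequentist validity of Bayesian limits. *The Annals of Statistics*, 49(1):182–202, 2021. Preprint arXiv:1611.08444.

K. McGoff, S. Mukherjee, and A. B. Nobel. Gibbs posterior convergence and the thermodynamic formalism. *The Annals of Applied Probability*, 32(1):461–496, 2022.

J. W. Miller. Consistency of mixture models with a prior on the number of components. arXiv:2205.03384, 2022.

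V. Nguyen and N. Ho. The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741, 2026.

X. Nguyen. Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21(1):618–646, 2015.

A. Nobile. *Bayesian Analysis of Finite Mixture Distributions*. PhD thesis, Carnegie Mellon University, 1994.

J. Pitman and M. Yor. The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. *The Annals of Probability*, 25(2):855–900, 1997.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

G. Schwarz. Estimating the dimension of a model. *The Annals of Statistics*, 6(2):461–464, 1978.

F. Wang, Z. Zhao, R. Ye, X. Gu, and X. Lu. Fine-grained change point detection for topic modeling with Pitman-Yor process. *Journal of Machine Learning Research*, 26:1–53, 2025.

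V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
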